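# Minimal excitation for identifiability of linear dynamic networks with unknown feedthrough structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear dynamic network with $L$ measured nodes, unknown topology, and a noise source on every node, uncorrelated with the other sources. If the direct feedthrough terms of the modules are triangular in a known order, the network is identifiable from second-order statistics without external excitation. If no order is known, the available condition asks for $L-1$ excitation signals. We determine the exact number of signals, entering through known static gains, that global network identifiability requires. For networks without algebraic loops, the gains of $K$ signals can be chosen to give identifiability if and only if $L\le K(K+1)/2+1$, so about $\sqrt{2L}$ signals are needed. If one module at an unknown location may close algebraic loops, the number rises to $L-1$, which also suffices for arbitrary loops. For known dynamic excitation filters, the same two minima hold for the number of signals plus the McMillan degree of the filter.

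## 1 Introduction

A dynamic network describes how measured signals influence each other through dynamic modules. When sampling is slow compared with some of the interactions, modules have direct feedthrough terms. Time order then no longer shows in which direction an interaction runs, and different networks can have the same noise spectrum. External excitation is needed to tell them apart.

Conditions for recovering a network from its input-output map were given by Gonçalves and Warnick (2008). Weerts, Van den Hof and Dankers (2018) included the noise spectrum and introduced *global network identifiability* of a model set. Their tests apply in three situations:

- (a) all modules are strictly proper (their Proposition 1);
- (b) the noise innovations are uncorrelated, and one permutation makes the feedthrough matrices of *all* models triangular (their Proposition 2);
- (c) no node has more parametrized feedthrough terms entering it than there are excitation signals, and a rank condition holds (their Proposition 3).

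If any module may have a feedthrough term, only (c) applies, and it requires $L-1$ signals. This is so even if the network is known to have no algebraic loops, since its triangular order is unknown.

Graph conditions for generic and global identifiability have since been derived by Hendrickx, Gevers and Bazanella (2019) and van Waarde, Tesi and Camlibel (2020), allocation methods by Cheng, Shi and Van den Hof (2022), and algebraic tests by Hansson, da Mata and Andersen (2026). These results start from a transfer matrix that has already been identified. We know of no result in this literature that lowers the count $L-1$, or proves it necessary, when the noise spectrum is used and the order is unknown.

The static problem is studied in causal discovery. An acyclic linear model is identifiable if its noise variances are equal or known (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014), or if its noise sources are independent and non-Gaussian (Shimizu et al., 2006). Discovery from independence tests needs $L-1$ single-variable soft interventions in the worst case (Eberhardt and Scheines, 2007). Rothenhäusler et al. (2015) use changes of the noise variances between experiments. In our setting the variances are unknown and do not change, and one signal may act on several nodes.

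In this paper we determine how far the count in (c) can be improved. For fully measured networks with uncorrelated full-rank noise and known static excitation gains, the answer for every $L\ge2$ is as follows.

| Prior knowledge on the feedthrough terms | Minimal number of signals |
|---|---|
| Triangular in a known order (Weerts et al., 2018) | $0$ |
| No algebraic loops | $\lceil(\sqrt{8L-7}-1)/2\rceil$ |
| All algebraic loops pass through one unknown module | $L-1$ |
| None | $L-1$ |

For $L=1000$, the second row gives 45 signals and the third gives 999. The main work lies in the lower bounds, which hold for every choice of gains.

Sections 2 and 3 define the setting and the model sets. Section 4 states the results, Section 5 gives examples, and Section 6 presents the construction behind the lower bounds. A discussion and conclusions follow. The proofs are in the Appendix.

## 2 Dynamic network setting

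We use the framework of Weerts et al. (2018), with $L\ge 2$ measured node signals $w$ and $K$ known excitation signals $r$:

$$w=G(q)w+R(q)r+H(q)e .$$

Here $q^{-1}$ is the delay operator, and $e$ is $L$-dimensional white noise with covariance $\Lambda$, uncorrelated with $r$. Thus $w=T_{wr}r+\bar v$, where the transfer matrix and the spectrum of $\bar v$ are

$$T_{wr}=(I-G)^{-1}R,\qquad \Phi_{\bar v}=(I-G)^{-1}H\Lambda H^*(I-G)^{-*}.$$

We write $A^\infty=\lim_{z\to\infty}A(z)$. A real square matrix is *loop-free* if it becomes strictly upper triangular when the nodes are suitably renumbered. A network has no algebraic loops exactly when $G^\infty$ is loop-free. The McMillan degree of $R$ is denoted by $n$, and $R$ is *static* if $n=0$.

## 3 Network model sets and identifiability

**Definition 1 (network model).** A model is a quadruple $M=(G,R,H,\Lambda)$, with $G,R,H$ real rational and proper, such that

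- $G$ has zero diagonal, and all principal minors of $I-G^\infty$ are nonzero (well-posedness);
- $G$, $(I-G)^{-1}$ and $R$ are stable;
- $H$ is diagonal, monic, stable and stably invertible;
- $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$ with all $\lambda_i>0$.

**Definition 2 (model sets).** For a fixed $R$, let $\mathcal M_{\rm all}(R)$ be the set of all models with that $R$. The subset $\mathcal M_0(R)$ consists of the models with loop-free $G^\infty$. The subset $\mathcal M_1(R)$ consists of those in which $G^\infty$ becomes loop-free when at most one entry is set to zero.

**Definition 3 (Weerts et al., 2018).** Two models are *equivalent* if they have the same $T_{wr}$ and $\Phi_{\bar v}$. A model set is *globally network identifiable at* $M$ if it contains no other model equivalent to $M$. It is *globally network identifiable* if this holds at each of its models.

Equivalent models are related by a constant matrix.

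**Lemma 1.** *Let $M$ and $M'$ be equivalent, and put $V=(I-G'^\infty)(I-G^\infty)^{-1}$. Then*

$$\Lambda'=V\Lambda V^T,\qquad H'^{-1}\begin{bmatrix}I-G'&R'\end{bmatrix}=VH^{-1}\begin{bmatrix}I-G&R\end{bmatrix}.\tag{1}$$

*If $V=I$, then $M=M'$.*

## 4 Conditions for network identifiability

### 4.1 The situation without algebraic loops

The rows of a real matrix $B$ are denoted by $b_1^T,\dots,b_L^T$.

**Condition Q.** At most one $b_i$ is zero, and the matrices $b_ib_i^T$ with $b_i\neq0$ are linearly independent.

The second part holds exactly when the matrix $[(b_i^Tb_j)^2]$, indexed by the nonzero rows, is nonsingular.

**Theorem 1.** *Let $B=R^\infty$ satisfy Condition Q.*

*(a) $\mathcal M_0(R)$ is globally network identifiable.*

*(b) If no $b_i$ is zero, then $\mathcal M_{\rm all}(R)$ is globally network identifiable at every model of $\mathcal M_0(R)$.*

The proof uses the excitation only to find the noise variances. The data determine the innovation covariance $\Sigma=(I-G^\infty)^{-1}\Lambda(I-G^\infty)^{-T}$, and hence the matrix

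$$(T_{wr}^\infty)^T\,\Sigma^{-1}\,T_{wr}^\infty=\sum_{i=1}^L\lambda_i^{-1}b_ib_i^T .\tag{2}$$

The modules have cancelled, so $K$ signals give $K(K+1)/2$ linear equations for the inverse variances. The remaining step is a variant of the known-variance result of Peters and Bühlmann (2014) and Loh and Bühlmann (2014).

Equation (2) uses only a small part of the data. The main result shows that the rest of the data cannot increase the admissible number of nodes.

**Theorem 2.** *Let $R$ have $K$ columns and McMillan degree $n$. If $\mathcal M_0(R)$ is globally network identifiable, then*

$$L\le \tfrac12(K+n)(K+n+1)+1 .$$

**Corollary 1.** *There is a static $R$ with $K$ columns for which $\mathcal M_0(R)$ is globally network identifiable if and only if $L\le K(K+1)/2+1$.*

*Proof.* Necessity is Theorem 2. For sufficiency, give the nodes distinct inputs from the list $0$, $r_k$, $r_k+r_l$ $(k<l)$. Condition Q then holds. □

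If every direction of excitation reaches at least five nodes, Condition Q is also an exact test for the given gains.

**Theorem 3.** *Let $R=B$ be static, and let every nonzero vector in the column space of $B$ have at least five nonzero entries. Then $\mathcal M_0(R)$ is globally network identifiable if and only if Condition Q holds.*

### 4.2 The situation of algebraic loops

The entire saving is lost when a single module may close algebraic loops.

**Theorem 4.**

*(a) Let $R$ have $K$ columns and McMillan degree $n$. If $\mathcal M_1(R)$ is globally network identifiable, then $K+n\ge L-1$.*

*(b) For $1\le K\le L-1$, let $R_{kk}=1$ for $k<K$, let $R_{iK}=z^{-(i-K)}$ for $K\le i\le L-1$, and let all other entries be zero. Then $K+n=L-1$, and $\mathcal M_{\rm all}(R)$ is globally network identifiable.*

For static gains, the count $L-1$ of Weerts et al. (2018) is therefore already optimal on $\mathcal M_1(R)$. Filter states can replace signals one for one, down to a single signal sent along a delay line. A related use of lagged copies of one instrument appears in Thams et al. (2024).

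## 5 Illustrative examples

**Example 1 (seven nodes, three signals).** Let the node inputs be $r_1$, $r_2$, $r_3$, $r_1+r_2$, $r_1+r_3$, $r_2+r_3$ and $0$. The off-diagonal entries of (2) give $\lambda_4,\lambda_5,\lambda_6$, and its diagonal then gives $\lambda_1,\lambda_2,\lambda_3$. Without algebraic loops, $\det\Sigma=\prod_i\lambda_i$ gives $\lambda_7$. By Theorem 2, no static use of three signals makes $\mathcal M_0$ identifiable for eight nodes.

The next three models are static and loop-free. In each, exchanging the first and last nodes changes $G$ but preserves $R=B$, $T_{wr}$ and $\Sigma$. Each therefore gives a pair of distinct equivalent models.

**Example 2 (two zero rows).** Take $w_1=e_1$, $w_2=\frac12w_1+e_2$ and $\Lambda=\operatorname{diag}(4,3)$. Both nodes have variance 4.

**Example 3 (three equal rows).** Take $\Lambda=\operatorname{diag}(2,2,1)$ and

$$w_1=b^Tr+e_1,\qquad w_2=-w_1+b^Tr+e_2,\qquad w_3=-\tfrac12w_2+b^Tr+e_3 .$$

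Then

$$T_{wr}=\begin{bmatrix}b^T\\0\\b^T\end{bmatrix},\qquad \Sigma=\begin{bmatrix}2&-2&1\\-2&4&-2\\1&-2&2\end{bmatrix}.$$

**Example 4 (two equal rows, the other rows dependent).** Let $b_1=b_L=b$. Let the remaining rows form a matrix $B_c$ with $x^TB_c=0$ for some $\|x\|=1$. Take $\Lambda=\operatorname{diag}(2,1,\dots,1)$ and

$$w_1=b^Tr+e_1,\qquad w_c=\tfrac12xw_1+B_cr+e_c,\qquad w_L=x^Tw_c-\tfrac12w_1+b^Tr+e_L .$$

Then $w_L=b^Tr+x^Te_c+e_L$. Both $\bar v_1$ and $\bar v_L$ have variance 2, and both have covariance $x$ with $\bar v_c$.

## 6 Construction of equivalent networks

Call a real matrix $B$ *ambiguous* if there are constant loop-free matrices $G\ne G'$ and positive diagonal matrices $\Lambda,\Lambda'$ such that $V=(I-G')(I-G)^{-1}$ satisfies

$$VB=B,\qquad V\Lambda V^T=\Lambda'.\tag{3}$$

By (3), the models $(G,R,I,\Lambda)$ and $(G',R,I,\Lambda')$ are equivalent for every $R$ of the form $BW(z)$. Every $R$ has this form for some $B$ with $K+n$ columns: given a minimal realization $R=D_R+C_R(zI-A_R)^{-1}B_R$, take $B=[\,D_R\ \ C_R\,]$.

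Ambiguity depends only on the column space of $B$. It is preserved when rows are permuted or multiplied by nonzero constants, since this renumbers or rescales the nodes. It is also preserved when rows are added, since the new nodes can be left unconnected.

We seek $V$ near $I$, with $G$ and $G'$ triangular in opposite orders. Define

$$\mathcal S=\{S=-S^T: SB=0\},\qquad \mathcal W=\operatorname{span}\{b_ib_i^T\},\qquad \mathcal D=\Big\{\delta\in\mathbb R^L:\sum_i\delta_ib_ib_i^T=0\Big\}.$$

Taking traces shows that a nonzero $\delta\in\mathcal D$ supported on nonzero rows has entries of both signs. For $\lambda\in\mathbb R^L_{>0}$ and skew-symmetric $S$, put

$$F_i(\lambda,S)=\sum_{j>i}\lambda_jS_{ij}^2-\sum_{j<i}\lambda_jS_{ij}^2,\qquad \Omega(\lambda,S)=\sum_iF_i(\lambda,S)\,b_ib_i^T .$$

The space $\mathcal S$ describes the solutions of (3) to first order, and $\Omega$ is the obstruction at second order.

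**Lemma 2.** *Let $B\neq0$. Suppose that $\Omega:\mathbb R^L_{>0}\times\mathcal S\to\mathcal W$ has a zero with $S\ne0$ at which its derivative is onto. Then $B$ is ambiguous.*

Such zeros will come from matrices $S$ of rank two, with the nodes numbered alternately from the two ends of a line.

**Lemma 3.** *Number $N\ge4$ distinct reals so that $t_1$ is the largest, $t_N$ the smallest, $t_{N-1}$ the second largest, $t_{N-2}$ the second smallest, and so on down to $t_2$. Put*

$$f_m(\mu)=\sum_{j>m}\mu_j(t_m-t_j)^2-\sum_{j<m}\mu_j(t_m-t_j)^2 .$$

*Then the linear map $\mu\mapsto(f_2,\dots,f_{N-1})$ is onto, and its kernel contains a vector with all entries positive.*

**Proposition 1.** *Let $B\ne0$, and let $\delta\in\mathcal D$ satisfy $\delta_a>0>\delta_{a'}$. Suppose that deleting rows $a$, $a'$ and any two further rows does not lower the rank of $B$. Then $B$ is ambiguous.*

One small configuration needs a separate argument.

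**Proposition 2.** *A $5\times2$ matrix with four pairwise linearly independent rows is ambiguous.*

Theorem 2 follows by showing that every matrix with too many rows contains a set of rows covered by one of these propositions or by Examples 2–4.

## 7 Discussion on the assumptions

The pairs constructed for Theorems 2 and 4(a) have static modules and white noise. Bounding the model order therefore does not weaken these lower bounds. The bounds also hold for every larger model set, such as one with correlated noise. If the noise is Gaussian and independent of $r$, the two models of a pair give the same distribution of the data.

For Theorem 1 it suffices to know $R^\infty$, because Lemma 1 also recovers the strictly proper part of $R$. The positive results use full measurement and uncorrelated full-rank noise, and we do not claim them without these assumptions.

The saving in Corollary 1 concerns the number of independent signals. By Example 2, these signals must still reach at least $L-1$ nodes. All counts refer to identifiability of the whole model set, and an individual model may need less excitation.

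## 8 Conclusions

For fully measured networks with unknown topology and uncorrelated full-rank noise, the minimal number of excitation signals with known static gains has been determined exactly. It is $\lceil(\sqrt{8L-7}-1)/2\rceil$ if algebraic loops are excluded. It is $L-1$ as soon as one module at an unknown location may close such loops.

## Appendix

Throughout, $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. If $Z\in\mathbb R^{L\times2}$ satisfies $B^TZ=0$, then $ZJZ^T\in\mathcal S$. If $Z=\operatorname{diag}(c)\bar Z$ with all $c_j\ne0$, and $\lambda_j=\mu_j/c_j^2$, then

$$F_i(\lambda,ZJZ^T)=c_i^2\,F_i(\mu,\bar ZJ\bar Z^T).\tag{4}$$

### A Proof of Lemma 1

The filter $\hat H=(I-G)^{-1}H(I-G^\infty)$ is monic, stable and stably invertible, and $\Phi_{\bar v}=\hat H\Sigma\hat H^*$. A spectral factorization with these properties is unique (Youla, 1961). Equivalent models therefore share $\hat H$ and $\Sigma$.

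Equality of $\Sigma$ gives $\Lambda'=V\Lambda V^T$. Equality of $\hat H^{-1}$ gives $H'^{-1}(I-G')=VH^{-1}(I-G)$, and multiplying on the right by $T_{wr}$ completes (1). If $V=I$, the diagonal of this identity gives $H'=H$. Then $G'=G$, $R'=R$ and $\Lambda'=\Lambda$. □

### B Proof of Theorem 1

Let $M\in\mathcal M_0(R)$ be equivalent to $M'$. At $z=\infty$, (1) gives $VB=B$. Since $V^T\Lambda'^{-1}V=\Lambda^{-1}$, we obtain $B^T\Lambda'^{-1}B=B^T\Lambda^{-1}B$. By Condition Q, $\lambda_i'=\lambda_i$ whenever $b_i\ne0$.

In case (b) this gives $\Lambda'=\Lambda$. In case (a) both feedthrough matrices are loop-free, so $\det V=1$ and $\det\Lambda'=\det\Lambda$. This fixes the remaining variance, if there is one.

Hence $Q=\Lambda^{-1/2}V\Lambda^{1/2}$ is orthogonal. Number the nodes so that $A=\Lambda^{-1/2}(I-G^\infty)\Lambda^{1/2}$ is upper triangular with unit diagonal. The matrix $QA=\Lambda^{-1/2}(I-G'^\infty)\Lambda^{1/2}$ also has unit diagonal.

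Suppose that the first $m-1$ rows and columns of $Q$ are those of $I$. Then $Q_{mm}=(QA)_{mm}=1$, and by orthogonality row and column $m$ are those of $I$ as well. By induction $Q=I$. Thus $V=I$, and Lemma 1 gives $M=M'$. □

### C Proof of Lemma 2

We may assume that $B$ has full column rank. Let $(\lambda^0,S^0)$ be the given zero, so that $\delta^0=F(\lambda^0,S^0)\in\mathcal D$. Consider $(\lambda,S,\delta)\in\mathbb R^L_{>0}\times\mathcal S\times\mathcal D$ near $(\lambda^0,S^0,\delta^0)$, and small $\varepsilon$.

*Step 1: a family of solutions of (3).* Put

$$D=\Lambda^{-1/2},\quad \tilde D=(\Lambda^{-1}-\varepsilon^2\operatorname{diag}\delta)^{1/2},\quad X=(\tilde D+D)B,\quad Y=(\tilde D-D)B .$$

Then $X^TY=-\varepsilon^2\sum_i\delta_ib_ib_i^T=0$. With $X^\dagger=(X^TX)^{-1}X^T$, the skew-symmetric matrix $C=YX^\dagger-(YX^\dagger)^T$ is $O(\varepsilon^2)$ and satisfies $CX=Y$. Equivalently, $(I+C)DB=(I-C)\tilde DB$. Since $SB=0$, the orthogonal matrix

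$$Q=(I-C)^{-1}(I+C)\exp(\varepsilon D^{-1}SD^{-1})$$

satisfies $QDB=\tilde DB$. Therefore $V=\tilde D^{-1}QD$ satisfies (3) with $\Lambda'=\tilde D^{-2}$. Moreover, $V=I+\varepsilon\Lambda S+O(\varepsilon^2)$.

*Step 2: the leading minors.* Let $V_m$ and $Q_m$ be the leading $m\times m$ blocks, and write the first $m$ rows of $Q$ as $[\,Q_m\ \ U_m\,]$. From $Q_mQ_m^T=I-U_mU_m^T$ we get

$$\log(\det Q_m)^2=-\varepsilon^2\sum_{i\le m<j}\lambda_i\lambda_jS_{ij}^2+O(\varepsilon^3).$$

The sum equals $\sum_{i\le m}\lambda_iF_i$, because in the latter the terms with $i,j\le m$ cancel in pairs. Also $\det V_m=\det Q_m\prod_{i\le m}(1-\varepsilon^2\lambda_i\delta_i)^{-1/2}$. Hence

$$\psi_m:=\varepsilon^{-2}\log(\det V_m)^2=\sum_{i\le m}\lambda_i\big(\delta_i-F_i(\lambda,S)\big)+O(\varepsilon),\qquad m=1,\dots,L,$$

and $\psi$ extends analytically to $\varepsilon=0$.

*Step 3: making all leading minors equal to one.* The space $\mathcal D$ is the kernel of the surjection $y\mapsto\sum_i y_ib_ib_i^T$ from $\mathbb R^L$ to $\mathcal W$. By the hypothesis, the derivative of $(\lambda,S,\delta)\mapsto\delta-F(\lambda,S)$ at the base point is therefore onto $\mathbb R^L$.

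At $\varepsilon=0$, $\psi$ is an invertible triangular matrix times $\delta-F$. So $\psi$ vanishes at the base point, and its derivative in $(\lambda,S,\delta)$ is onto there. By the implicit function theorem, for every small $\varepsilon\ne0$ there is a nearby $(\lambda,S,\delta)$ with $\psi=0$. As $V$ is close to $I$, this means $\det V_m=1$ for all $m$.

Consequently $V=V_lV_u$, with $V_l$ lower and $V_u$ upper triangular, both with unit diagonal. Take $G=I-V_u^{-1}$ and $G'=I-V_l$. They differ because $S\neq0$ implies $V\ne I$. □

### D Proof of Lemma 3

Write $s_j(t)=(t-t_j)^2$ and $p=\sum_{j>2}\mu_js_j-\mu_1s_1-\mu_2s_2$. Then

$$f_m=p(t_m)-2\sum_{3\le j<m}\mu_js_j(t_m),\qquad 2\le m\le N-1.\tag{5}$$

The four squares $s_1,s_2,s_{N-1},s_N$ span the polynomials of degree at most two. They satisfy a linear relation, the vanishing of a third divided difference, whose signs alternate along $t_N<t_2<t_{N-1}<t_1$. These are the signs with which they occur in $p$. Hence, for any $\mu_3,\dots,\mu_{N-2}$, we can obtain any prescribed $p$ by choosing $\mu_1,\mu_2,\mu_{N-1},\mu_N$. Adding a large multiple of the relation makes these four weights positive.

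Surjectivity now follows from (5). The values $f_2,f_3$ are set by $p$, and each later $f_m$ is set by $\mu_{m-1}$.

For a positive kernel vector, define

$$p_m(t)=\frac{(t-t_m)(t-t_{m+1})}{|t_{m+1}-t_m|},\qquad 2\le m\le N-2 .$$

For $3\le m\le N-2$, the point $t_{m-1}$ lies strictly between $t_m$ and $t_{m+1}$. Thus $p_{m-1}$ and $p_m$ both vanish at $t_m$ with the same slope, and $p_{m-1}$ has the larger leading coefficient. So $p_{m-1}-p_m=2\mu_ms_m$ for some $\mu_m>0$.

Use these weights, and choose the other four positive with $p=p_2$. By (5), $f_2=p_2(t_2)=0$, and $f_m=p_{m-1}(t_m)=0$ for $3\le m\le N-1$. □

### E Proof of Proposition 1

Give $a$ and $a'$ the numbers $1$ and $L$, and call the other rows inner. The inner rows span the row space even after any two of them are deleted. So a linear relation among the inner rows can take arbitrary values at any two positions.

For two generic such relations $x,y$, all inner $x_i$ are therefore nonzero, and the ratios $t_i=y_i/x_i$ are distinct. Rescale the inner rows so that $x_i=1$, and rescale $\delta$ accordingly. Choose $t_1$ above and $t_L$ below all these ratios, and number the inner rows as in Lemma 3.

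Since the inner rows span, there is an affine family $Z(\alpha,\beta)\in\mathbb R^{L\times2}$ with $B^TZ=0$ such that

- its first row is $\alpha(1,t_1)$ and its last row is $\beta(1,t_L)$;
- its inner rows are $(1,t_i)$ at $\alpha=\beta=0$.

Let $\bar Z$ be $Z$ with the first and last rows replaced by $(1,t_1)$ and $(1,t_L)$. Put $\bar F(\mu,\alpha,\beta)=F(\mu,\bar ZJ\bar Z^T)$, so that $\bar F_m(\mu,0,0)=f_m(\mu)$.

Let $\mu^0$ be the positive kernel vector of Lemma 3. Near $(\mu^0,0,0)$ we have $\bar F_1>0>\bar F_L$, so

$$\Psi=\Big(\alpha\sqrt{\bar F_1},\ \bar F_2,\dots,\bar F_{L-1},\ \beta\sqrt{-\bar F_L}\Big)$$

is smooth there. It vanishes at $(\mu^0,0,0)$. Its derivative at that point is onto: the outer components have differentials $\sqrt{\bar F_1}\,d\alpha$ and $\sqrt{-\bar F_L}\,d\beta$, and Lemma 3 covers the inner ones.

For small $\tau>0$, $\Psi$ therefore takes the value

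$$\big(\sqrt{\tau\delta_1},\ \tau\delta_2,\dots,\tau\delta_{L-1},\ \sqrt{-\tau\delta_L}\big)$$

at a point where $\mu>0$ and the derivative is still onto. At this point $\alpha\beta\ne0$.

Put $S=ZJZ^T$ and $\lambda=(\mu_1/\alpha^2,\mu_2,\dots,\mu_{L-1},\mu_L/\beta^2)$. By (4),

$$F(\lambda,S)=(\Psi_1^2,\Psi_2,\dots,\Psi_{L-1},-\Psi_L^2)$$

in a neighbourhood. At the point itself $F=\tau\delta\neq0$, and the derivative of $F$ is onto $\mathbb R^L$. Hence $S\ne0$ and $\Omega=0$, with derivative onto $\mathcal W$. Lemma 2 applies. □

### F Proof of Proposition 2

For four pairwise independent vectors in the plane, any three of the matrices $b_ib_i^T$ are independent. The relation among the four thus has no zero coefficient. It has two coefficients of each sign, because a positive combination of three of these matrices has rank two.

After renumbering and rescaling the rows and changing the basis of the columns, we may therefore assume

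$$b_1=(1,0)^T,\quad b_2=(0,1)^T,\quad b_4=(c,s)^T,\quad b_5=(s,-c)^T,$$

with $c,s>0$ and $c^2+s^2=1$. The row $b_3$ is arbitrary. The space $\mathcal W$ consists of all symmetric $2\times2$ matrices.

Let $\zeta$ be the unit vector along $b_1+b_5$. Since $b_1b_1^T+b_2b_2^T=b_4b_4^T+b_5b_5^T$, there is an affine family $Z(\alpha)$ with $B^TZ=0$ whose third row is $\alpha\zeta^T$ and whose other rows at $\alpha=0$ are $b_1^T,b_2^T,-b_4^T,-b_5^T$. Let $\bar Z$ be $Z$ with third row $\zeta^T$. Put $\bar S=\bar ZJ\bar Z^T$ and $\bar F=F(\mu,\bar S)$. At $\alpha=0$,

$$\bar S_{12}^2=\bar S_{45}^2=1,\qquad \bar S_{14}^2=\bar S_{25}^2=s^2,\qquad \bar S_{15}^2=\bar S_{24}^2=c^2,$$

$$\bar S_{13}^2=\bar S_{35}^2=\tfrac{1-s}{2},\qquad \bar S_{23}^2=\bar S_{34}^2=\tfrac{1+s}2 .$$

For $\mu^0=(1,1,2/s,1,1)$ this gives $\bar F_1=\bar F_2=-\bar F_4=-\bar F_5=1+1/s$. The Jacobian of $(\bar F_1,\bar F_2,\bar F_4,\bar F_5)$ with respect to $(\mu_1,\mu_2,\mu_4,\mu_5)$ is skew-symmetric, with Pfaffian $1-s^4+c^4=2c^2\neq0$. Hence the smooth map

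$$(\mu,\alpha)\mapsto\sum_{i\ne3}\bar F_i\,b_ib_i^T+\alpha^2\bar F_3\,b_3b_3^T$$

vanishes at $(\mu^0,0)$, and its derivative in $\mu$ is onto $\mathcal W$.

A zero with $\mu>0$ and surjective derivative persists for small $\alpha\ne0$. By (4), the map then equals $\Omega(\lambda,ZJZ^T)$, with $\lambda_3=\mu_3/\alpha^2$ and $\lambda_i=\mu_i$ otherwise. Lemma 2 applies. □

### G Proofs of Theorems 2 and 3

**Theorem 3.** Sufficiency is Theorem 1. Suppose that Condition Q fails. If $B$ has two zero rows, Example 2 applies. Otherwise $\mathcal D$ contains a vector with entries of both signs. The hypothesis says that deleting any four rows preserves the rank, so Proposition 1 applies. □

**Theorem 2.** Put $h(j)=j(j+1)/2+2$. By Section 6, it suffices to show that a matrix $B$ with at least $h(\operatorname{rank}B)$ rows is ambiguous.

Pass to an inclusion-minimal set of rows with this property, and let $k$ be its rank. It has exactly $h(k)$ rows, and

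$$\text{every subset of rank } j<k \text{ has at most } h(j)-1 \text{ rows.}\tag{6}$$

If $k=0$, Example 2 applies. Otherwise at most one row is zero, by (6). If $k=1$, there are three rows, and after rescaling Example 3 or Example 4 applies.

Let $k\ge2$. If two nonzero rows are parallel, the other $h(k)-2>k$ rows are linearly dependent, and Example 4 applies after rescaling. So assume that the nonzero rows are pairwise independent. There are more than $k(k+1)/2$ of them, so they support some $\delta\in\mathcal D$ with entries of both signs.

*Case $k=2$.* There are five rows, and Proposition 2 applies.

*Case $k\ge4$.* By (6), a subset of rank less than $k$ omits at least $h(k)-h(k-1)+1=k+1\ge5$ rows. Proposition 1 applies.

*Case $k=3$.* There are eight rows, and a plane through the origin contains at most four of them. Call such a plane *full* if it contains four. To apply Proposition 1, we need $\delta\in\mathcal D$ and indices with $\delta_a>0>\delta_{a'}$ such that every full plane contains row $a$ or row $a'$.

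If there is a zero row, take it as $a'$. It lies in every plane, and $\delta_{a'}$ can be chosen freely.

Otherwise two planes share at most one row, so three full planes would require at least $4+3+2=9$ rows. There are thus at most two full planes. As in Appendix F, each carries an element of $\mathcal D$ whose support is exactly its four rows.

- If there is no full plane, any $\delta$ with entries of both signs will do.
- If there is one, use its element of $\mathcal D$ and take $a,a'$ in that plane.
- If there are two, take $a$ only in the first and $a'$ only in the second, and add their two elements of $\mathcal D$ with suitable signs.

This covers all cases. □

### H Proof of Theorem 4

**Part (a).** Suppose that $K+n\le L-2$, and write $R=BW(z)$ as in Section 6. There is a matrix $Z\in\mathbb R^{L\times2}$ of rank two with $B^TZ=0$. We construct two static models in $\mathcal M_1(R)$ that satisfy (3).

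*Step 1: the variances.* Nodes at which $Z$ has a zero row are left unconnected and are ignored. Group the others into $N\ge2$ classes of parallel rows of $Z$. After changing the basis of the columns of $Z$ and rescaling the nodes, every row in class $m$ equals $\zeta_m^T=(1,t_m)$, with distinct $t_m$.

Number the classes and choose $\mu>0$ so that $f_m(\mu)=0$ for $1<m<N$. This requirement is empty for $N=2$, is immediate for $N=3$, and is met by Lemma 3 for $N\ge4$. Choose positive $\lambda_i$ whose sum over class $m$ is $\mu_m$.

*Step 2: the matrix $V$.* For large $\tau$, put

$$P=Z^T\Lambda Z,\qquad \Gamma=\tau J-\tfrac12P,\qquad V=I+\Lambda Z\Gamma^{-1}Z^T .$$

Then $V\ne I$ and $VB=B$. The identity $\Gamma+\Gamma^T+P=0$ gives $V\Lambda V^T=\Lambda$.

*Step 3: the modules.* We define the columns $a_i$ of $I-G$, and put $I-G'=V(I-G)$. Let $u_i$ be the $i$th unit vector, and select one representative node in each class.

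If $i$ is not a representative and $j$ represents its class, put $a_i=u_i-u_j$. Then $Z^Ta_i=0$, so $Va_i=a_i$.

Now let $j$ represent class $m$. The vector $g=\Lambda ZJ\zeta_m$ vanishes on class $m$. Write $g=g^-+g^+$, with the two parts supported on the lower and the higher numbered classes respectively. The vector $y=\frac12Z^T(g^+-g^-)$ satisfies $(J\zeta_m)^Ty=\frac12f_m(\mu)$.

Choose a node $l$ outside class $m$, and write $y=\rho\zeta_m+\sigma Z^Tu_l$. For $1<m<N$ we have $\sigma=0$, since $f_m(\mu)=0$. Put

$$\eta=-\frac1{\tau+\rho},\qquad a_j=u_j-\eta\,(g^-+\sigma u_l).$$

Using $Z^Tg^-=\frac12PJ\zeta_m-y$ and $J^2=-I$, we obtain

$$Z^Ta_j=(1+\eta\rho)\zeta_m-\tfrac12\eta PJ\zeta_m=\eta\,\Gamma J\zeta_m .$$

Hence

$$Va_j=a_j+\eta g=u_j+\eta\,(g^+-\sigma u_l).$$

*Step 4: membership of $\mathcal M_1(R)$.* These formulas show that $G$ and $G'$ have zero diagonal. Within a class, all links point to the representative.

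In $G$, every link between classes goes to a lower class, except possibly one link leaving class 1. In $G'$, every link between classes goes to a higher class, except possibly one link leaving class $N$. Deleting the exceptional link makes each matrix loop-free.

As $\tau\to\infty$, both matrices tend to the same loop-free matrix, so both networks are well-posed for large $\tau$. They are distinct because $V\neq I$, and equivalent by (3).

**Part (b).** The filter $R$ has degree $L-1-K$. Let $M,M'\in\mathcal M_{\rm all}(R)$ be equivalent, so that $H'^{-1}R=VH^{-1}R$ by (1). For $k<K$, column $k$ of this identity gives $V_{ik}=0$ for $i\ne k$. For $i>K$, entry $(i,K)$ gives

$$\sum_{j=K}^{L-1}V_{ij}H_{jj}^{-1}z^{-(j-K)}=O\big(z^{-(i-K)}\big)\qquad(z\to\infty).$$

Each $H_{jj}$ is monic, so comparing leading terms gives $V_{ij}=0$ for $K\le j<i$. Thus $V$ is upper triangular.

The matrix $\Lambda'^{-1/2}V\Lambda^{1/2}$ is triangular and orthogonal, so $V$ is diagonal. Both $I-G^\infty$ and $V(I-G^\infty)$ have unit diagonal, so $V=I$. Lemma 1 gives $M=M'$. □

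## References

Cheng, X., Shi, S., and Van den Hof, P.M.J. (2022). Allocation of excitation signals for generic identifiability of linear dynamic networks. *IEEE Transactions on Automatic Control*, 67(2). arXiv:1910.04525.

Eberhardt, F., and Scheines, R. (2007). Interventions and causal inference. *Philosophy of Science*, 74(5).

Gonçalves, J., and Warnick, S. (2008). Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. *IEEE Transactions on Automatic Control*, 53(7).

Hansson, A., da Mata, J.V.G., and Andersen, M.S. (2026). Informativity and identifiability for identification of networks of dynamical systems. arXiv:2602.20107.

Hendrickx, J.M., Gevers, M., and Bazanella, A.S. (2019). Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control*, 64(6). arXiv:1803.05885.

Loh, P.-L., and Bühlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *Journal of Machine Learning Research*, 15. arXiv:1311.3492.

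Peters, J., and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101(1). arXiv:1205.2536.

Rothenhäusler, D., Heinze, C., Peters, J., and Meinshausen, N. (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. *Advances in Neural Information Processing Systems*, 28.

Shimizu, S., Hoyer, P.O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7.

Thams, N., Søndergaard, R., Weichwald, S., and Peters, J. (2024). Identifying causal effects using instrumental time series: Nuisance IV and correcting for the past. *Journal of Machine Learning Research*, 25.

van Waarde, H.J., Tesi, P., and Camlibel, M.K. (2020). Necessary and sufficient topological conditions for identifiability of dynamical networks. *IEEE Transactions on Automatic Control*, 65(11). arXiv:1807.09141.

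Weerts, H.H.M., Van den Hof, P.M.J., and Dankers, A.G. (2018). Identifiability of linear dynamic networks. *Automatica*, 89. arXiv:1609.00864.

Youla, D.C. (1961). On the factorization of rational matrices. *IRE Transactions on Information Theory*, 7(3).
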